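# The Particle Complexity of Neural Bayesian Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle filter can need exponentially many particles in the dimension of the system it tracks. *Neural Bayesian Filtering* (NBF) replaces resampling with a generator trained to predict the realized state from the particle set, and in experiments it avoids this growth. Training drives the generator to the *set posterior*, whose distance from the true belief at a finite particle count was left open. We bound this distance with no mixing, stability, or locality assumption. If the set determines the current observation and the beliefs have covering entropy $R$, then $O(RH^2e^{2\sqrt H})$ particles suffice for an exactly trained NBF over $H$ steps. The square root in the exponent is necessary. On some systems, an exactly trained NBF with $n$ particles loses the state after $(1+o(1))\log_2^2 n$ steps, although a single simulated particle finds it. The cause is variation in the dynamics that the encoder is not shown. With $J$ training policies and a randomized particle count, the worst-case number of particles is $\min\{J,2^{\sqrt H}\}^{\Theta(1)}$, up to polynomial factors in $R$ and $H$. Scoring the generator on a held-out particle removes this factor.

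## 1 Introduction

Filtering in high dimension is limited by the number of particles that can be simulated. Importance weights collapse unless that number is exponentially large (Snyder et al., 2008), and the guarantees for local particle filters require decay of correlations in space (Rebeschini and van Handel, 2015).

Solinas et al. (2025) propose NBF, which passes the weighted particles to a learned encoder and generator and draws the next set from the result. They report calibrated beliefs even when the effective sample size is about two. Their consistency theorem does not explain this, since it assumes an exact embedding and lets the particle count grow in a fixed system. Their Proposition 4.1 isolates the relevant quantity, the information about the state that the particle set has lost, and they leave a bound on it open.

We prove such a bound and determine its worst-case growth with the horizon. The growth is faster than every polynomial and slower than every exponential. The table gives the particle counts for a small constant error under exact training. A *jittered* count is drawn from $\{n,\dots,2n-1\}$ at each step.

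| Training policies | Count | Sufficient | Necessary in the worst case |
|---|---|---|---|
| any number | fixed or jittered | $O(RH^2e^{2\sqrt H})$ | $2^{(1-o(1))\sqrt H}$ |
| $J\le 2^{\sqrt H}$ | jittered | $\tilde O(RH^2+JH^4)$ | $J^{1-o(1)}$ |
| one | jittered | $O(RH^2)$ | $\Omega(R)$ |

For $d$ bounded measurements with Gaussian noise, $R=\log J+\tilde O(Hd)$ whatever the dynamics. The required particle count is therefore nearly linear in the observation dimension and independent of the state dimension. The upper bounds also hold for imperfect training, with the model error as an explicit term.

## 2 Background

### 2.1 Bayesian Filtering

An episode has steps $t=0,\dots,H-1$ and begins by drawing a *policy* $\pi$ from a training distribution. The policy specifies the initial belief $b_0$ and the transition kernels $T_\pi$, which may vary with $t$. The state $x_t$ emits an observation $y_t$ with density $g_t(y\mid x_t)$, and $y_0$ is constant.

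Write $\mu^y(dx)\propto g_t(y\mid x)\mu(dx)$ for the Bayes update, with $\mu^y=\mu$ if the normalizer vanishes. The *forecast* $f_t$ and the *belief* $b_t$ satisfy
$$f_0=b_0,\qquad f_t=b_{t-1}T_\pi,\qquad b_t=f_t^{\,y_t}.$$
We measure error by the Hellinger distance, $h^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$. Total variation is at most $h$, and $h^2\le\mathrm{KL}$.

### 2.2 Learned Filters

**NBF** maintains a distribution $\rho_t$. We consider the bootstrap proposal, which Solinas et al. use in all their experiments. At step $t$ the filter draws a tuple $Z_t$ of $N_t$ independent particles from
$$\nu_t=\rho_{t-1}T_\pi\qquad(\nu_0=b_0).$$
It attaches weights computed from $Z_t$ and $y_t$ to form the set $S_t$, and outputs $\rho_t=\rho_t(\cdot\mid S_t)$. The policy is used for propagation but is not given to the encoder. The count is *fixed* if $N_t=n$, and *jittered* if the $N_t$ are independent and uniform on $\{n,\dots,2n-1\}$.

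The set posterior is $p_t=\Pr(x_t\in\cdot\mid S_t)=\mathbb E[b_t\mid S_t]$. Solinas et al. decompose the training loss $\mathbb E[-\log\rho_t(x_t)]$ into the entropy of the belief, the *lost information* $\mathbb E\,\mathrm{KL}(b_t\|p_t)$, and the *model error* $\mathbb E\,\mathrm{KL}(p_t\|\rho_t)$. Let $\eta$ be the largest model error over $t$.

Training holds the sets constant when it differentiates the loss, so it acts on the model error alone. We call NBF *exactly trained* if $\rho_t=p_t$ for all $t$. This determines the filter almost surely, because $p_t$ depends only on the earlier generators.

**Other learned filters** have guarantees of different kinds. Bach et al. (2026) show that a proper scoring objective recovers the Bayesian filter in the mean-field limit, under realizability. Jorgensen et al. (2026) bound the distance from transport ensemble filters to their mean-field limits. Chen and Thiéry (2026) bound the error of a flow-matching filter with the information lost by its conditioning summary as one of the terms. We know of no earlier bound on the lost information of NBF at a finite count.

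**Hypothesis selection** supplies the closest one-step result. From samples of $\nu$, one can construct a distribution that is almost as close as $\nu$ to every member of a finite family (Bousquet et al., 2019, 2021). The optimal sample size in total variation is due to Kale et al. (2026); see also Aamand et al. (2026). Those estimators are designed for this property. NBF's estimator is fixed by its loss, and our lower bound shows that it can amplify existing errors.

## 3 Covering Belief States

An *$(R,\delta)$-codebook* for a random distribution $\mu$ is a fixed collection $\mathcal Q$ of at most $e^R$ distributions such that $\mathbb E\min_{q\in\mathcal Q}\mathrm{KL}(\mu\|q)\le\delta$. We make three assumptions.

- **(A1)** *Standard spaces.* The state, observation, and policy spaces are Polish, and the likelihood does not depend on the policy.
- **(A2)** *Visible observation.* The set $S_t$ determines $y_t$, so we identify it with $(Z_t,y_t)$.
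- **(A3)** *Covering.* Each $f_t$ and each $b_t$ has an $(R,\delta)$-codebook.

Solinas et al. verify (A2) for the residual weights they use on Lorenz-96, and appending $y_t$ to the particles always ensures it. A likelihood parameter that varies between episodes can be handled by conditioning, provided every set determines it.

Assumption (A3) concerns only the exact beliefs, and the filter never uses the codebooks. A condition on the sensor is enough to ensure it. All proofs are in Appendix A.

**Proposition 3.1 (Codebook size).** *Suppose there are $J$ policies, $y_t\in\mathbb R^d$ with $\mathbb E|y_t|^2\le B^2$, and $g_t>0$. Suppose $y\mapsto\log g_t(y\mid x)-\log g_t(y\mid x')$ is $B$-Lipschitz for all $x,x'$. Then (A3) holds for every $\delta>0$ with*
$$R=\log J+Hd\log\left(1+2B^4H^2/\delta^2\right).$$

This covers Gaussian noise added to a bounded function of the state, and mixtures of such likelihoods with a common variance. Examples are Lorenz-96 confined to a box and the shuffled range readings of pursuit–evasion. The signal-to-noise ratio enters only through the logarithm.

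## 4 Filtering with Finitely Many Particles

Throughout this section, (A1)–(A3) hold and
$$\xi=R/n+\delta+\eta.$$

### 4.1 Upper Bounds

If the particles came from the true forecast, density estimation would cost about $R/n$ per step. They come instead from the filter's own forecast, which need not be near any codeword, and an argument that loses a constant factor at each step gives only $e^{O(H)}$.

**Theorem 4.1 (Any number of policies).** *With a fixed or jittered count, for every $t<H$,*
$$\mathbb E\,h^2(b_t,\rho_t)\le 430\,H^2e^{2\sqrt H}\,\xi.$$
*The same bound holds for $p_t$.*

The proof tracks a KL divergence whose log-likelihood ratio is capped at $L$. Both conditioning and passing to the set posterior increase this divergence by a factor of only $1+O(1/L)$, while sampling contributes an error of order $e^LR/n$. The two effects balance at $L\asymp\sqrt H$.

**Theorem 4.2 (Finitely many policies).** *Suppose there are $J$ policies and the count is jittered. Let $\ell=2+\log(Jn)$. For every $t<H$,*
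$$\mathbb E\,h^2(b_t,\rho_t)\le 24H^2\left(\xi+\ell\eta+\ell\sqrt{(J-1)/n}\right).$$
*The same bound holds for $p_t$.*

With Proposition 3.1, an exactly trained NBF reaches error $\varepsilon$ with $\tilde O(H^3d/\varepsilon+H^4J/\varepsilon^2)$ particles. Either theorem gives the bound that Solinas et al. ask for.

**Corollary 4.3 (Lost information).** *If Theorem 4.1 or 4.2 applies and its right side is at most $\varepsilon\in(0,1)$, then*
$$\mathbb E\,\mathrm{KL}(b_t\|p_t)\le\delta+\varepsilon\left(R+4+\log(1/\varepsilon)\right).$$

Order $R$ particles are needed even with one policy. Let the state $(i,a)$ be constant in time and uniform on $\{1,\dots,4n\}\times\{0,1\}$. Let the only observation be a uniform string $y\in\{0,1\}^{4n}$ whose $i$th bit is $a$, so that $R=4n\log2$. One step later the particles reveal at most half of the bits of $y$, and the error is a positive constant.

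### 4.2 Lower Bound

**Theorem 4.4 (Failure after $\log^2 n$ steps).** *For all large $n$ and either choice of count, there is a finite system with*
$$H=(1+o(1))\log_2^2n,\qquad J=O(n\log^4n),\qquad R=\log(2J),\qquad\delta=0$$
*whose final belief is always a point mass. With probability $1-O(1/\log n)$, exactly trained NBF gives that point mass less than $1/n$.*

A state of this system takes $O(\log n)$ bits. One particle, simulated without any reweighting, ends at the true state with probability $1-o(1)$.

The failure spreads through the training distribution. A rare event first leaves a few episodes in which the filter has lost the state. An equally likely group of correctly tracked episodes then starts to produce the same particle sets. The generator must hedge between the two groups, and each hedge halves its mass on the truth in the second group. After about $\log_2n$ steps that group is lost too. About $\log_2n$ such doublings reach almost every episode.

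Let $n^*(H,J,R)$ be the least $n_0$ such that, for all $n\ge n_0$, exactly trained NBF with a jittered count has $\max_t\mathbb E h^2(b_t,\rho_t)\le0.1$ on every system with at most $H$ steps, at most $J$ policies, and $(R,0)$-codebooks.

**Corollary 4.5 (Particle complexity).** *Let $M=\min\{J,2^{\sqrt H}\}$ and $R\ge\log(2M)$. For an absolute constant $C$, as $M\to\infty$,*
$$M^{1-o(1)}\le n^*(H,J,R)\le C\,RH^5M^3.$$
*When $J$ is unrestricted, the same bounds hold for a fixed count.*

### 4.3 Changing the Training Target

The lower bound is caused by the training target. To see this, draw one further particle $x^*\sim\nu_t$, simulate $y^*\sim g_t(\cdot\mid x^*)$, and train on $-\log\rho_t(x^*\mid Z_t,y^*)$. Ensemble transport filters also learn from pairs simulated from their own forecast (Spantini et al., 2022). Let $\eta^*$ be the largest excess over $t$ of this loss above its minimum. At test time the filter receives the real observation, as before.

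**Proposition 4.6 (Held-out target).** *With a jittered count and any number of policies,*
$$\mathbb E\,h^2(b_t,\rho_t)\le12H^2\left(R/n+\delta+\eta^*\right).$$

On the jittered system of Theorem 4.4, exact training on this target gives error $O(\log^5n/n)$, while exact training on the realized state gives $2-o(1)$.

## 5 Limitations

The results bound the number of particles in terms of the model error. They do not bound the network size or training time needed to make that error small. They also average over the training policies, so they make no claim about held-out dynamics.

Assumption (A2) cannot simply be removed. If a uniform $d$-bit state is observed exactly and the encoder receives only scalar weights, then all weights are usually zero unless $n$ is of order $2^d$.

The lower bound is a worst-case construction whose training distribution depends on $n$. It applies to every strictly proper scoring rule, since they share a minimizer, but not to training that differentiates through the rollout. The constant multiplying $\sqrt H$ in the exponent lies between $\log 2$ and $2$, and we have not determined it. We do not know whether Theorem 4.2 holds for a fixed count.

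## 6 Conclusion

When its sets determine the observations, a well-trained NBF avoids the exponential particle cost of dimension without any condition on the dynamics. Withholding the policy from the encoder has a separate cost, which is polynomial in the number of training policies until it saturates at $e^{\Theta(\sqrt H)}$. That cost arises from predicting the realized state, and it disappears when the target is a held-out particle.

## A Proofs

We identify measures with their densities under a common dominating measure. For a real random variable, $\|X\|=(\mathbb EX^2)^{1/2}$. Put
$$\gamma=2\sqrt\delta+\sqrt{R/n}+\sqrt\eta,\qquad F(v)=v-1+e^{-v}.$$
Then $\gamma^2\le6\xi$. The function $F$ is nonnegative and increases on $[0,\infty)$. It satisfies
$$F(v)\ge\frac{v^2}{2+v_+},\qquad \int F\left(\log\frac\mu\nu\right)d\mu\le\mathrm{KL}(\mu\|\nu).\tag{1}$$
The first inequality is $\tanh(v/2)\le v/2$ for $v\ge0$ and Taylor's theorem for $v\le0$. The second follows from $\int(\nu/\mu)\,d\mu\le1$.

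### A.1 Codebooks and Sampling

**Proposition 3.1 (Codebook size).**

*Proof.* Fix a policy and two observation sequences $y,y'$. The log-ratio of the two posteriors over state paths has oscillation at most $B\sum_s|y_s-y'_s|$. Its infimum is at most zero, so the same quantity bounds the KL divergence between these posteriors. By data processing, it bounds the divergence between the corresponding beliefs and between the corresponding forecasts.

Let $r=\delta/(2BH)$ and $r'=B^2/(4r)$. The ball of radius $r'$ has an $r$-net of size at most $(1+2r'/r)^d=(1+2B^4H^2/\delta^2)^d$. If $y'_s$ is the net point nearest to $y_s$, then
$$\mathbb E|y_s-y'_s|\le r+\mathbb E(|y_s|-r')_+\le r+B^2/(4r')=2r.$$
Take as codewords the beliefs, or forecasts, for all policies and all sequences of net points. ∎

The next lemma is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The same averaging over sample sizes appears in Yang and Barron (1999).

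**Lemma A.1 (Pinning).** *Let $\nu$ be a random distribution and let $V$ take at most $e^R$ values. Given $(\nu,V)$, draw $z_1,z_2,\dots$ independently from $\nu$. Let $N$ be independent and uniform on $n$ consecutive positive integers, and put $Z=z_{1:N}$. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathbb E[\nu\mid Z,V]\,\big\|\,\mathbb E[\nu\mid Z]\big)\le R/n.$$

*Proof.* The left side is the average of $\mathrm I(V;z_{j+1}\mid z_{1:j})$ over $n$ distinct values of $j$. By the chain rule, these terms sum to at most the entropy of $V$. ∎

**Lemma A.2 (Sampling error).** *Let $(f,\nu)$ be a random pair of distributions, where $f$ has an $(R,\delta)$-codebook. Given the pair, draw $Z$ as in Lemma A.1, and put $\hat\nu=\mathbb E[\nu\mid Z]$. Let $\Delta\ge0$ be $\kappa$-Lipschitz with respect to $h$ in each argument. Suppose $\Delta^2(\mu,\cdot)$ is a supremum of maps $\nu\mapsto c+\int\varphi\,d\nu$ with $\varphi$ bounded. Then*
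$$\|\Delta(f,\hat\nu)\|\le\|\Delta(f,\nu)\|+\kappa\left(2\sqrt\delta+\sqrt{R/n}\right).$$

*Proof.* Let $q$ be the codeword nearest to $f$, so that $\|h(f,q)\|\le\sqrt\delta$, and put $\nu'=\mathbb E[\nu\mid Z,q]$. Lemma A.1 gives $\|h(\nu',\hat\nu)\|\le\sqrt{R/n}$. Hence
$$\|\Delta(f,\hat\nu)\|\le\|\Delta(q,\nu')\|+\kappa\left(\sqrt\delta+\sqrt{R/n}\right).$$
Jensen's inequality given $(Z,q)$ yields $\|\Delta(q,\nu')\|\le\|\Delta(q,\nu)\|\le\|\Delta(f,\nu)\|+\kappa\sqrt\delta$. ∎

### A.2 Any Number of Policies

For $L>1$ and $K=e^L$, define on finite measures
$$\Psi_L(\mu,\nu)=\int\psi(\mu,\nu),\qquad\psi(a,c)=\sup_{0<u\le K}\big[a\log u+c(1-u)\big].$$
This is the variational form of KL used by Nguyen et al. (2010), with the ratio capped at $K$. The supremum is the value at $u=\min\{a/c,K\}$, with the conventions $0/0=0$ and $0\log0=0$.

The supremum may be taken outside the integral, over functions $u$ bounded away from zero. Thus $\Psi_L(\mu,\cdot)$ has the form required in Lemma A.2. Since $\psi$ is convex and homogeneous, $\Psi_L$ is an $f$-divergence and does not increase under a Markov kernel.

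**Lemma A.3 (Capped divergence).** *For probability distributions, the following hold.*

*(a) $h^2\le\Psi_L\le(L+2)h^2$, and $\sqrt{\Psi_L}$ is $\sqrt{2K}$-Lipschitz with respect to $h$ in each argument. The ratio $\Psi_L/L$ is nonincreasing in $L$.*

*(b) If $y$ is emitted by a state drawn from $\mu$, then $\mathbb E\,\Psi_L(\mu^y,\nu^y)\le\frac L{L-1}\Psi_L(\mu,\nu)$.*

*(c) If $\mu$ is random with mean $\bar\mu$ and $\nu$ is fixed, then $\mathbb E\,\Psi_L(\mu,\bar\mu)\le\frac L{L-1}\mathbb E\,\Psi_L(\mu,\nu)$.*

*Proof.* (a) Take $a,c>0$; the boundary cases follow by continuity. With $u=\min\{a/c,K\}$ we have $\partial_a\psi=\log u$ and $\partial_c\psi=1-u$. Also $a\ge uc$, with equality unless $u=K$. Therefore
$$\psi\ge c\,(u\log u+1-u)\ge\frac{c(1-u)^2}{2K},\qquad\psi\ge aF(\log u)\ge\frac{a\log^2u}{L+2}.$$
The first chain uses $(u\log u)''\ge1/K$, and the second uses (1). So the derivatives of $\sqrt\psi$ in $\sqrt c$ and $\sqrt a$ are bounded in absolute value by $\sqrt{2K}$ and $\sqrt{L+2}\le\sqrt{2K}$. Minkowski's inequality gives the Lipschitz claim, and $\psi(c,c)=0$ gives $\Psi_L\le(L+2)h^2$.

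For $a\le Kc$, the inequality $\log(a/c)\ge2(1-\sqrt{c/a})$ gives $\psi\ge(\sqrt a-\sqrt c)^2$. This persists for larger $a$, where $\partial_a\psi=L>1$.

For $a>Kc$ we have $\psi=La-(K-1)c$. Hence, for all $a$ and $c$,
$$\partial_L\psi=(a-Kc)_+\le\psi/L,\tag{2}$$
so $\Psi_L/L$ is nonincreasing.

*A tangent inequality.* Let $u=\min\{\mu/\nu,K\}$. By (2),
$$0\le\int(1-u)\,d\nu=\int(\mu-K\nu)_+\le\Psi_L(\mu,\nu)/L.$$
Using this $u$ in the supremum that defines $\Psi_L(\mu,\nu')$ gives, for every finite measure $\nu'$,
$$\Psi_L(\mu,\nu')\ge\left(1-\frac1L\right)\Psi_L(\mu,\nu)+\int(1-u)\,d\nu'.\tag{3}$$

(b) Let $s(y)$ be the density of $y$ under $\nu$ divided by its density under $\mu$. Homogeneity and $\psi\ge0$ give
$$\Psi_L(\mu,\nu)=\int\Psi_L\big(g_t(y\mid\cdot)\mu,\,g_t(y\mid\cdot)\nu\big)\,dy\ge\mathbb E\,\Psi_L\big(\mu^y,s(y)\nu^y\big).$$
Apply (3) to the pair $(\mu^y,\nu^y)$ with $\nu'=s(y)\nu^y$. Its last term is nonnegative.

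(c) Apply (3) to the pair $(\mu,\bar\mu)$ with $\nu'=\nu$. Relative to $\bar\mu+\nu$, the density of the absolutely continuous part of $\mu$ has expectation at most the density of $\bar\mu$. Thus $\mathbb E\,u(x)\le1$ for $\nu$-almost every $x$, and the last term of (3) has nonnegative expectation. ∎

**Theorem 4.1 (Any number of policies).**

*Proof.* Let $L_t=1+2\sqrt{t+1}$ and $\Delta_t=(\Psi_{L_t}/L_t)^{1/2}$. Then $\Delta_t$ is Lipschitz with constant $\kappa_t=(2e^{L_t}/L_t)^{1/2}$. Put $a_t=\|\Delta_t(b_t,\rho_t)\|$ and $a_{-1}=0$.

*Propagation.* Data processing and Lemma A.3(a) give $\|\Delta_t(f_t,\nu_t)\|\le a_{t-1}$. This also holds at $t=0$, where $f_0=\nu_0$.

*Sampling.* For the analysis only, draw $N'$ independently and uniformly from $\{1,\dots,n\}$. Let $\hat\nu$ be the conditional mean of $\nu_t$ given the first $N'$ particles. By Lemma A.2,
$$\|\Delta_t(f_t,\hat\nu)\|\le a_{t-1}+\kappa_t\left(2\sqrt\delta+\sqrt{R/n}\right).$$

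*Conditioning.* Given the policy, the earlier observations, the particles, and $N'$, the state $x_t$ has law $f_t$. So Lemma A.3(b) applies to $(f_t,\hat\nu)$. Next, $\hat\nu^{y_t}$ is a function of $(S_t,N')$, and $p_t=\mathbb E[b_t\mid S_t,N']$. So Lemma A.3(c) applies given $(S_t,N')$. Together they give
$$\|\Delta_t(b_t,p_t)\|\le\sqrt{\frac{L_t}{L_t-1}}\,\|\Delta_t(b_t,\hat\nu^{y_t})\|\le\frac{L_t}{L_t-1}\,\|\Delta_t(f_t,\hat\nu)\|.$$

*Model error.* Replacing $p_t$ by $\rho_t$ adds at most $\kappa_t\sqrt\eta$. Since $L_t/(L_t-1)\le e^{\sqrt{t+1}-\sqrt t}$,
$$a_t\le e^{\sqrt{t+1}-\sqrt t}\,(a_{t-1}+\kappa_t\gamma).$$
Unroll this recursion, using $\sqrt{s+1}-\sqrt s\le1$ and $L_t/L_s\le(t+1)^{1/2}/(s+1)^{1/2}$. We obtain
$$\|h(b_t,\rho_t)\|\le\sqrt{L_t}\,a_t\le\sqrt{2e^3}\,e^{\sqrt H}\gamma\sum_{s=0}^t\sqrt{L_t/L_s}\le\tfrac43\sqrt{2e^3}\,He^{\sqrt H}\gamma.$$
Squaring and using $\gamma^2\le6\xi$ proves the bound. For $p_t$, omit the last model error. ∎

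**Corollary 4.3 (Lost information).**

*Proof.* The formula for $\psi$ gives
$$\mathrm{KL}(b_t\|p_t)\le\Psi_L(b_t,p_t)+\int\big(\log(b_t/p_t)-L\big)_+\,db_t.$$
Let $q$ be the codeword nearest to $b_t$, and let $\bar q$ be the average of the codebook, so that $q\le e^R\bar q$. Then
$$\big(\log(b_t/p_t)-L\big)_+\le\big(\log(b_t/q)-1\big)_++e^{R+1-L}\,\bar q/p_t.$$
Evaluate this at $x_t$. The first term has mean at most $\delta$, by $(v-1)_+\le F(v)$ and (1). Since $x_t\sim p_t$ given $S_t$, we have $\mathbb E[\bar q(x_t)/p_t(x_t)]\le1$. With Lemma A.3(a),
$$\mathbb E\,\mathrm{KL}(b_t\|p_t)\le(L+2)\varepsilon+\delta+e^{R+1-L}.$$
Take $L=R+1+\log(1/\varepsilon)$. ∎

### A.3 Finitely Many Policies

Let $A(\mu,\nu)=\int\sqrt{\mu\nu}$ and $D=\sqrt{1-A^2}$. The conditioning property below is the classical case of the monotonicity of fidelity (Rouchon, 2011).

**Lemma A.4 (Fidelity).** *$D$ is a metric with $h^2/2\le D^2\le h^2$. It does not increase under a Markov kernel, and it satisfies the hypotheses of Lemma A.2 with $\kappa=1$. For joint laws $P,P'$ of $(x,y)$,*
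$$\mathbb E_{y\sim P}\,D^2\big(P(\cdot\mid y),P'(\cdot\mid y)\big)\le D^2(P,P').\tag{4}$$

*Proof.* $\sqrt2D$ is the Hilbert–Schmidt distance between the projections onto $\sqrt\mu$ and $\sqrt\nu$, so $D$ is a metric. The comparison with $h$ and data processing follow from $h^2=2(1-A)$.

We have $A^2=\inf_\varphi\int\varphi\,d\mu\int\varphi^{-1}d\nu$, over $\varphi$ bounded away from zero and infinity. One direction is Cauchy–Schwarz, and truncations of $\sqrt{\nu/\mu}$ give the other. So $D^2$ has the required form.

Finally, $A(P,P')=\int\sqrt{P(y)P'(y)}\,A\big(P(\cdot\mid y),P'(\cdot\mid y)\big)\,dy$, and Cauchy–Schwarz gives (4). ∎

Write $\mu\otimes g_t$ for the joint law of a state drawn from $\mu$ and its observation. Then $D(\mu\otimes g_t,\nu\otimes g_t)=D(\mu,\nu)$.

For a jittered count, put $\hat\nu_t=\mathbb E[\nu_t\mid Z_t]$ and $\epsilon_t=\|D(b_t,\rho_t)\|$, with $\epsilon_{-1}=0$. Lemmas A.2 and A.4 give
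$$\|D(f_t,\hat\nu_t)\|\le\epsilon_{t-1}+2\sqrt\delta+\sqrt{R/n}.\tag{5}$$

**Theorem 4.2 (Finitely many policies).**

*Proof.* Let $\bar p_t=\Pr(x_t\in\cdot\mid Z_t)$, so that $p_t=\bar p_t^{\,y_t}$. Define
$$k_t=\mathbb E\,\mathrm{KL}(\bar p_t\|\hat\nu_t).$$
This measures the difference between predicting the state and predicting another particle. From (4), (5), and the triangle inequality, $\epsilon_t\le\epsilon_{t-1}+\gamma+\sqrt{k_t}$. Hence
$$\epsilon_t\le H\gamma+\Big(H\sum_{s<H}k_s\Big)^{1/2},\tag{6}$$
and the same bound holds for $\|D(b_t,p_t)\|$. We show that the $k_t$ are paid for by decreases in $I_t=\mathrm I(x_t;\pi\mid S_t)$. Put $I_{-1}=0$.

*Information balance.* Let $p_{t,\pi}$, $\bar p_{t,\pi}$, and $\hat\nu_{t,\pi}$ be defined like $p_t$, $\bar p_t$, and $\hat\nu_t$, with additional conditioning on $\pi$. For $t\ge1$, the state $x_t$ and the particles $Z_t$ are independent given $(\pi,S_{t-1})$. Therefore
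$$\bar p_{t,\pi}=\mathbb E[p_{t-1,\pi}T_\pi\mid Z_t,\pi],\qquad\hat\nu_{t,\pi}=\mathbb E[\rho_{t-1}T_\pi\mid Z_t,\pi].$$
Joint convexity and data processing give
$$\mathbb E\,\mathrm{KL}(\bar p_{t,\pi}\|\hat\nu_{t,\pi})\le\mathbb E\,\mathrm{KL}(p_{t-1,\pi}\|\rho_{t-1})\le I_{t-1}+\eta.$$
At $t=0$ the left side is zero. Since $y_t$ depends only on $x_t$,
$$\mathbb E\,\mathrm{KL}(\bar p_{t,\pi}\|\hat\nu_t)=\mathrm I(x_t;\pi\mid Z_t)+k_t=\mathrm I(x_t,y_t;\pi\mid Z_t)+k_t\ge I_t+k_t.$$
Put $v=\log(\hat\nu_{t,\pi}/\hat\nu_t)$. The left sides of these two displays differ by $\mathbb E\,v(x_t)$, so
$$I_t+k_t\le I_{t-1}+\eta+\mathbb E\,v(x_t).\tag{7}$$

*The increment at a particle.* Let $x^*$ be a further draw from $\nu_t$. Lemma A.1 with $V=\pi$ gives $\mathbb E\,v(x^*)\le(\log J)/n$. At $t=0$ this also bounds $\mathbb E\,v(x_0)$.

For $t\ge1$, let $\phi=\min\{v_+,\ell-2\}$. By (1), $\phi^2\le\ell F(v)$, so
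$$\mathbb E\,\phi(x^*)^2\le\ell(\log J)/n.$$
Also $e^v\le1/\Pr(\pi\mid Z_t)$, whose mean is at most $J$. Since $v\le\phi+e^v/(Jn)$, we get $\mathbb E\,v(x_t)\le\mathbb E\,\phi(x_t)+1/n$.

*Transfer to the state.* Given $(\pi,S_{t-1})$, let $G(x)$ be the average of $\phi(x')$ over $Z_t$ and an independent $x'\sim T_\pi(x,\cdot)$. Then
$$\mathbb E\,\phi(x_t)=\mathbb E\int G\,dp_{t-1,\pi},\qquad\mathbb E\int G^2d\rho_{t-1}\le\mathbb E\,\phi(x^*)^2.$$
Split the first integral according to whether $p_{t-1}>e^2\rho_{t-1}$. That region depends only on $S_{t-1}$, and its expected mass is at most $\eta$ by (1) and $F(2)\ge1$. It contributes at most $(\ell-2)\eta$.

On the complement, use Cauchy–Schwarz under $p_{t-1}$, together with
$$\mathbb E\int\left(\frac{p_{t-1,\pi}}{p_{t-1}}\right)^2dp_{t-1}\le\mathbb E\,\frac1{\Pr(\pi\mid S_{t-1})}\le J.$$
The complement contributes at most $e\sqrt{J\,\mathbb E\,\phi(x^*)^2}$. Since $\sqrt{\ell\log J}\le\ell-1$, for every $t$ we have
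$$\mathbb E\,v(x_t)\le(\ell-2)\eta+e\ell\sqrt{J/n}.$$

*Summation.* If $J=1$ then $v=0$, and otherwise $e\sqrt J\le4\sqrt{J-1}$. Summing (7) therefore gives
$$\sum_{s<H}k_s\le H\ell\left(\eta+4\sqrt{(J-1)/n}\right).$$
Insert this in (6), and use $h^2\le2D^2$ and $\gamma^2\le6\xi$. ∎

**Proposition 4.6 (Held-out target).**

*Proof.* Given $Z_t$, the pair $(x^*,y^*)$ has law $\hat\nu_t\otimes g_t$. Let $P'$ have the same $y$-marginal and the conditional law $\rho_t(\cdot\mid Z_t,y)$. The excess loss is $\mathbb E\,\mathrm{KL}(\hat\nu_t\otimes g_t\|P')\le\eta^*$. By (4) and the triangle inequality,
$$\epsilon_t\le\|D(f_t\otimes g_t,P')\|\le\|D(f_t,\hat\nu_t)\|+\sqrt{\eta^*}.$$
With (5), this gives $\epsilon_t\le H(2\sqrt\delta+\sqrt{R/n}+\sqrt{\eta^*})$. Square and use $h^2\le2D^2$. ∎

### A.4 Lower Bound

**Theorem 4.4 (Failure after $\log^2n$ steps).**

*Proof.* Put
$$L=\lceil\log_2(n\log^3n)\rceil,\qquad Q=2^L,\qquad m=L+\lceil\sqrt L\rceil.$$

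**The system.** A policy is a pair $(c,\theta)$. The *cohort* $c\in\{0,\dots,m\}$ has probability proportional to a weight $w_c$, where $w_0=1$ and the other weights are chosen below. The string $\theta$ is independent of $c$ and uniform on $\{0,1\}^L$. The states are:

- an *idle* state $\bot_c$ for each cohort;
- a *key* $[z]$ for each $z\in\{0,1\}^L$;
- a *word* for each binary string of length at most $L$;
- a *blank* state.

The key $[\theta]$ is absorbing, and we call the other keys *wrong*. A state stays put unless a move is specified.

Cohort $c\ge1$ starts at $\bot_c$. Cohort 0 starts at $[\theta]$ with probability $1/Q$ and otherwise at $\bot_0$. At step 1, wrong keys move to $\bot_0$, and the observation reports whether the state is a key. All other observations are constant. One particle and its weight determine the observation, so (A2) holds.

Steps 0 and 1 are followed by phases $c=1,\dots,m$. Phase $c$ has $L+2$ stages, with the following moves under every policy.

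| Stage | Moves |
|---|---|
| $0$ | A wrong key moves to the empty word. The state $\bot_c$ moves to $[\theta]$ with probability $1/Q$ and otherwise to the empty word. |
| $k=1,\dots,L$ | A word $z$ of length $k-1$ moves to $z\theta_k$. A wrong key moves to a uniform word of length $k$ ending in $1-\theta_k$. |
| $L+1$ | The word $\theta$ moves to $[\theta]$. All other words and all wrong keys move to the blank. |

Thus $H=2+m(L+2)$ and $J=(m+1)Q$. At each step there are at most $2J$ beliefs and at most $2J$ forecasts. The final belief is the point mass at $\bot_0$ or at $[\theta]$. Adding a clock to the state makes the system time-homogeneous and lets one generator serve all steps.

**Between phases.** Call an episode

- *idle* if its state is idle and the filter is certain of that state;
- *found* if its state is $[\theta]$ and the filter is certain of it;
- *lost* if its state is $[\theta]$ and the filter is uniform on the keys.

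We claim that after step 1 and after each phase, every episode has one of these types, and $\theta$ is uniform given that the episode is lost.

After propagation, a particle can be a key only if it is $[\theta]$, so a set containing a key reveals $\theta$. The system is also invariant under adding a fixed string modulo 2 to $\theta$ and to all keys, and adding its prefixes to the words. By induction on time, the set posteriors respect this symmetry.

At step 1, an episode whose state is not a key becomes idle. If its state is a key, it is found when the set contains a key. Otherwise every particle is $\bot_0$, and by symmetry the episode is lost.

From then on, an episode with an idle state produces only copies of that state, and no other episode produces an idle particle. The two groups are never confused. At the end of a phase, each non-idle episode has state $[\theta]$, and its set either contains $[\theta]$ or is entirely blank. It is found in the first case and, by symmetry, lost in the second. This proves the claim.

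**The weights.** We measure events in the unnormalized weights $w_c$. Let $u_c$ be the weight of the non-idle episodes after phase $c$, and let $\lambda_c$ be the fraction of them that are lost. The index 0 refers to the end of step 1. We have $u_0=1/Q$. Since $\rho_0([\theta])\le1/Q$ and there are fewer than $2n$ particles, $\lambda_0\ge1-2n/Q$. Define
$$w_c=\frac Q{Q-1}\,\lambda_{c-1}u_{c-1},\qquad\text{so that}\qquad u_c=u_{c-1}+w_c\ge(1+\lambda_{c-1})u_{c-1}.\tag{8}$$
This is not circular. Cohorts $c,\dots,m$ are idle before phase $c$, so their weights affect neither $\lambda_{c-1}$ nor $u_{c-1}$.

**One phase.** Fix $c$ and condition on the episode being non-idle during phase $c$. Call it *active* if it was lost at the start of the phase or belongs to cohort $c$. Let $W$ indicate that the true state at stage 0 is the empty word. At each stage $k\le L$, the state is the word $\theta_{1:k}$ if $W=1$ and the key $[\theta]$ if $W=0$.

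Both kinds of active episode have a uniform $\theta$. Both draw their stage-0 particles from the law with mass $1/Q$ on $[\theta]$ and the rest on the empty word. Afterwards they use the same kernels and receive no informative observation. So, given that the episode is active, $W$ is independent of $\theta$ and the sets of this phase jointly. By (8), its mean is
$$\alpha=\frac{Q-1}{2Q-1}<\frac12,\qquad\text{which satisfies}\qquad\alpha=(1-\alpha)(1-1/Q).\tag{9}$$

*Sets with a key.* Episodes that are not active have $W=0$, so $\Pr(W=1\mid Z)\le\alpha$ for every set $Z$ of the phase. If $Z$ contains a key, the filter therefore puts mass at least $1/2$ on $[\theta]$. The next set is then free of keys with probability at most $2^{-n}$.

*Sets without a key.* Let $\mu_k$ be the law of $(W,\theta,Z)$ at stage $k$, restricted to key-free sets and left unnormalized. Let $\beta$ be the law of an independent Bernoulli$(\alpha)$ bit and uniform string. We show that $\mu_k$ is very close to a product $\beta\otimes\zeta_k$.

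At stage 0, only active episodes produce key-free sets. Hence $\mu_0=\beta\otimes\zeta_0$ exactly, and $\zeta_0$ has mass $|\zeta_0|\ge\lambda_{c-1}-2n/Q$.

Under $\beta$, the state at stage $k\le L$ has law
$$\sigma_k=\alpha\,\mathrm{Unif}(\text{words of length }k)+(1-\alpha)\,\mathrm{Unif}(\text{keys}).$$
Propagate $\sigma_k$ for $k<L$. Its words put mass $\alpha$ uniformly on the words ending in $\theta_{k+1}$. By (9), its wrong keys put the same mass uniformly on the remaining words of length $k+1$. For $k=L$, propagation leaves mass $1/Q$ on $[\theta]$ and the rest on the blank.

In both cases, the restriction of $\sigma_kT_\pi$ to states other than keys does not depend on the policy and has mass at least $1-1/Q$. Let $\zeta_{k+1}$ be $|\zeta_k|$ times the law of a set drawn from $\sigma_kT_\pi$, restricted to key-free sets. It does not depend on the policy, and $|\zeta_{k+1}|\ge|\zeta_k|-2n/Q$.

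Put $\tau_k=\|\mu_k-\beta\otimes\zeta_k\|_1$, so that $\tau_0=0$. Write $\mu_k(Z)$ for the marginal of the set. On key-free sets, the filter's output $\rho(\cdot\mid Z)$ is the conditional law of the state under $\mu_k$. The marginal of $\mu_k$ is within $\tau_k$ of $\zeta_k$, so the triangle inequality gives
$$\sum_Z\mu_k(Z)\,\|\rho(\cdot\mid Z)-\sigma_k\|_1\le2\tau_k.$$
Three changes turn $\mu_{k+1}$ into $\beta\otimes\zeta_{k+1}$.

1. Discard the episodes whose stage-$k$ set contains a key. This costs at most $2^{-n}$.
2. Generate the new particles from $\sigma_k$ in place of $\rho(\cdot\mid Z)$. There are fewer than $2n$ of them, so this costs at most $4n\tau_k$.
3. Replace $\mu_k$ by $\beta\otimes\zeta_k$. This costs at most $\tau_k$.

Thus $\tau_{k+1}\le(4n+1)\tau_k+2^{-n}$. An episode ends the phase lost exactly when its last set is key-free, so
$$\lambda_c=|\mu_{L+1}|\ge\lambda_{c-1}-\frac{2n(L+2)}Q-(4n+1)^{L+1}2^{-n}.\tag{10}$$

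**All phases.** Since $L$ and $m$ are $O(\log n)$, summing (10) gives, for every $c\le m$,
$$1-\lambda_c\le\frac{2nH}Q+m(4n+1)^{L+1}2^{-n}=O(1/L).$$
By (8), $u_m\ge(2-O(1/L))^m/Q=\Omega(2^{\sqrt L})$. The episodes that remain idle have weight less than 1. Hence an episode ends lost with probability at least $\lambda_mu_m/(u_m+1)=1-O(1/\log n)$. In a lost episode, the filter gives the true state mass $1/Q<1/n$.

An independently simulated trajectory can end at a different state from the true one only in cohort 0, and there with probability at most $2/Q$. ∎

**Corollary 4.5 (Particle complexity).**

*Proof.* If $M=2^{\sqrt H}$, the upper bound follows from Theorem 4.1 and $e^2<2^3$. If $M=J$, use Theorem 4.2 with $\ell=O((Jn)^{1/10})$. It shows that $n\ge C(RH^2+H^5J^{3/2})$ suffices.

For the lower bound, fix $s\in(0,1)$ and take $n=\lceil M^{s}\rceil$. For large $M$, the system of Theorem 4.4 has at most $M$ policies, at most $\log_2^2M\le H$ steps, and $(\log(2M),0)$-codebooks. Its final expected squared Hellinger error is $2-o(1)$, so $n^*>M^s$.

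Theorems 4.1 and 4.4 also hold for a fixed count, which gives the last claim. ∎
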